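# An Uncoupled Popov Method with the Optimal Linear Rate for Strongly Pseudomonotone Equilibrium Problems with Unknown Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study solvable, strongly pseudomonotone, Lipschitz-type equilibrium problems in a real Hilbert space whose feasible set and bifunction split among $N$ players. The players share a round counter and receive exact feedback on their own part of the problem. They exchange no messages and know neither $N$ nor any constant of the problem. We give a step-size rule for Popov's method under which the joint strategy in round $n$ is within $2\exp(-n/(200\kappa))$ of the solution, where $\kappa$ is the condition number. For any preassigned $\epsilon>0$, this holds after $O_\epsilon(\kappa^{1+\epsilon})$ rounds plus a number that is polylogarithmic in $N$, the initial distance and the scale of the problem. The exponent is optimal up to a constant factor, even for players who know the constants. With inertia, the same rule gives an exponent of order $n/\sqrt\kappa$ for games with a strongly convex composite potential. For unconstrained Lipschitz equations, it asymptotically matches the best globally exponentially stable constant choice of step size and inertia.

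**Keywords.** Popov's method; Strongly pseudomonotone equilibrium problems; Uncoupled dynamics; Parameter-free methods; Linear convergence

**MSC.** 65K15; 47H05; 90C33; 91A26

## 1. Introduction

Throughout, $\mathbb C$ is a nonempty closed convex subset of a real Hilbert space $\mathbb H$. A bifunction $f:\mathbb C\times\mathbb C\to\mathbb R$ is

(i) *strongly pseudomonotone* with modulus $\gamma>0$ if
$$f(x,y)\ge0\ \Longrightarrow\ f(y,x)\le-\gamma\|x-y\|^2,\qquad\forall\,x,y\in\mathbb C;$$

(ii) of *Lipschitz type* [15] with constants $c_1,c_2>0$ if
$$f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2,\qquad\forall\,x,y,z\in\mathbb C.$$

We put $L=\max\{2c_1,2c_2,\gamma\}$ and $\kappa=L/\gamma$. The equilibrium problem [3] asks for
$$p^*\in\mathbb C\quad\text{with}\quad f(p^*,y)\ge0,\qquad\forall\,y\in\mathbb C.\tag{EP}$$

Its standard application is a Nash game, such as a Cournot market, in which each block of the variable belongs to a different player. Following Hart and Mas-Colell [6], we call a method *uncoupled* if each player uses only feedback about its own costs.

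Popov's method [17], extended to (EP) in [12], uses one bifunction $f(y_n,\cdot)$ per round. Hieu [7] studied it in the form
$$\begin{cases}x_{n+1}=\arg\min_{y\in\mathbb C}\{\lambda_nf(y_n,y)+\frac12\|x_n-y\|^2\},\\ y_{n+1}=\arg\min_{y\in\mathbb C}\{\lambda_{n+1}f(y_n,y)+\frac12\|x_{n+1}-y\|^2\},\end{cases}\tag{1}$$
with $\lambda_n\to0$ and $\sum\lambda_n=\infty$. Wairojjana, ur Rehman, Pakkaranang and Khanpanuk [23] added inertia and a half-space step to speed it up, again without using $\gamma$, $c_1$ or $c_2$. In a game, each player can run (1) on its own. However, its progress is governed by $\sum_{t\le n}\lambda_t=o(n)$, so a linear rate is lost.

The usual remedies need global information. A constant step gives the rate $\exp(-cn/\kappa)$ for variational inequalities (see, e.g., [10]), but requires $L$. Adaptive methods such as [13, 19, 20] compute one common step from the whole vector of iterates and operator values, so they are not uncoupled.

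The closest uncoupled results known to us are the following. Hsieh, Antonakopoulos and Mertikopoulos [8] use player-specific adaptive steps in variationally stable games, and obtain bounded regret and asymptotic convergence of the strategies. Jordan, Lin and Zhou [9] obtain the rate $O(\log^3n/n)$ in strongly monotone games with unknown modulus, allowing noisy gradients. Scale-invariant dynamics for finite games appear in [21]. None of these gives the linear rate of a tuned method.

We show that this rate needs neither the constants nor communication. Assuming exact feedback and a common round counter, we prove three results.

1. Under Assumption 1 below, an uncoupled Popov method has error at most $2\exp(-n/(200\kappa))$ after an initial phase. The length of that phase is almost linear in $\kappa$ and polylogarithmic in the other data, including $N$ (Theorem 3.3). The order of the exponent is optimal (Proposition 4.2).
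2. For unconstrained Lipschitz equations, an uncoupled inertial method attains the asymptotic factor of the best globally exponentially stable constant tuning for the given operator (Theorem 4.3).
3. For a smooth strongly convex potential plus separable convex costs, an uncoupled inertial method attains an exponent of order $n/\sqrt\kappa$, after a similar initial phase (Theorem 5.1).

The difficulty is that a player who sees large oscillations cannot tell whose step causes them. Our players therefore do not estimate $L$ at all. Each one looks up its step in a fixed table, indexed by the round and by the order of magnitude of its own residual. Players whose residuals are comparable with the total error consult nearby entries, while the others are too small to matter. The table is arranged so that a band of correct entries eventually carries the error down.

Searching a countable list of parameters against thresholds is an old idea in switching control [5, 14], including decentralized control [1]. Our one-step estimates are perturbed forms of those in [7, 12, 23] and [16, 18]. To our knowledge, the table and its analysis in Lemma 3.2 are new.

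Section 2 collects facts about proximal maps. Section 3 contains the algorithm and the main theorem. Section 4 treats variational inequalities, and Section 5 treats potential games and the Nash–Cournot model.

## 2. Preliminaries

For a proper, convex, lower semicontinuous function $\varphi$ on a Hilbert space and $\lambda>0$, let
$$J_\lambda x=\arg\min_u\{\lambda\varphi(u)+\tfrac12\|x-u\|^2\}.$$

**Lemma 2.1.** *For all $x$ and all $\lambda,\mu>0$:*

(a) *$\lambda(\varphi(J_\lambda x)-\varphi(u))\le\langle x-J_\lambda x,J_\lambda x-u\rangle$ for all $u$;*

(b) *$J_\lambda$ is nonexpansive;*

(c) *$\|x-J_\lambda x\|\le\max\{1,\lambda/\mu\}\|x-J_\mu x\|$.*

*Proof.* Parts (a) and (b) are standard [2, Chapter 12]. Put $a=x-J_\lambda x$ and $b=x-J_\mu x$. Two applications of (a) give $\langle a/\lambda-b/\mu,b-a\rangle\ge0$. By the Cauchy–Schwarz inequality,
$$(\|a\|/\lambda-\|b\|/\mu)(\|b\|-\|a\|)\ge0.$$
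So $\|a\|$ lies between $\|b\|$ and $(\lambda/\mu)\|b\|$. □

We also use the implication
$$t^2\le a^2+2bt\ \Longrightarrow\ t\le a+2b\qquad(t,a,b\ge0).\tag{2}$$

Fix a design parameter $\alpha\in(0,1/10]$. The symbol $C_\alpha$ denotes positive constants that depend only on $\alpha$. Logarithms are natural, and $\log0=-\infty$.

## 3. Main Results

**Assumption 1.** We have $\mathbb H=\mathbb H_1\oplus\dots\oplus\mathbb H_N$ and $\mathbb C=\mathbb C_1\times\dots\times\mathbb C_N$, and:

(C1) $f(x,y)=\sum_if_i(x,y_i)$, where $f_i(x,x_i)=0$ and $f_i(x,\cdot)$ is convex and lower semicontinuous on $\mathbb C_i$;

(C2) $f$ is strongly pseudomonotone and of Lipschitz type on $\mathbb C$;

(C3) (EP) has a solution $p^*$.

The splitting in (C1) holds for the Nikaidô–Isoda bifunction of a game, and is no restriction when $N=1$. In round $n$ the joint strategy is $y_n$, and player $i$ observes only $f_i(y_n,\cdot)$. We write $J^{n,i}_\lambda$ for the proximal map of this function, extended by $+\infty$ outside $\mathbb C_i$.

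**The selector.** Let $\delta_1,\delta_2,\dots$ be positive numbers, called *trial rates*. For $j\ge1$ put
$$T_j=j!,\qquad m_j=\lceil T_j^\alpha\rceil.$$
*Epoch $j$* consists of the rounds $T_j\le n<T_{j+1}$. For such $n$ write $T=T_j$ and $m=m(n)=m_j$. Let $\pi(k)\in\{1,\dots,m\}$ be the position of $\delta_k$ when $\delta_1,\dots,\delta_m$ are sorted in nonincreasing order, with ties broken by index. Define
$$\sigma_k(n)=m^4+2m\pi(k)-\delta_k(n-T)\quad(1\le k\le m),\qquad \chi_n(u)=\max\{u,uT/n\}.$$
The lines $\sigma_k$ that start higher descend no faster than those below them. Hence any two of them stay at least $2m$ apart during the epoch.

Define $K_n:[0,\infty)\to\{1,\dots,m\}$ by $K_n(0)=1$ and the following rules for $u\in\mathbb R$.

(S1) If $|u-\sigma_k(n)|<m$ for some $k\le m$, then $K_n(e^u)=k$.

(S2) Otherwise, take the integer $l$ with $\chi_n(u)\in[2ml-m,2ml+m)$, and let $K_n(e^u)\equiv l\pmod m$.

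The moving bands in (S1) will push the error down. The stripes in (S2) will preserve what has been gained.

**The dyadic list.** Enumerate the pairs $(2^a,2^{-b})$, with integers $a$ and $b\ge0$, in order of increasing $|a|+b$. From now on, $(\lambda_k,\delta_k)$ denotes the $k$th pair. A pair with $|a|+b=t$ has index $t^2<k\le(t+1)^2$. Consequently
$$\max\{\lambda_k,1/\lambda_k\}\le e^{k/2}.\tag{3}$$

**Algorithm 1** (Uncoupled Popov method).

*Initialization:* Player $i$ chooses $y_{0,i}\in\mathbb C_i$ and sets $x_{1,i}=y_{0,i}$ and $y_{1,i}=J_1^{0,i}x_{1,i}$.

*Iterative steps:* In round $n\ge1$, player $i$ does the following.

*Step 1:* Compute $r_{n,i}=\|x_{n,i}-J_1^{n,i}x_{n,i}\|$ and set $\mu_{n,i}=\lambda_{K_n(r_{n,i})}$.

*Step 2:* Compute
$$x_{n+1,i}=J^{n,i}_{\mu_{n,i}}x_{n,i},\qquad y_{n+1,i}=J^{n,i}_{\mu_{n,i}}x_{n+1,i}.$$

Put $R=\|y_0-p^*\|$ and $r_n=(r_{n,1},\dots,r_{n,N})$. For a fixed index $k$, the total residual of the players who do not select $k$ is
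$$D_n=\Big(\sum_{i:\,K_n(r_{n,i})\ne k}r_{n,i}^2\Big)^{1/2}.$$
All our convergence proofs rest on the pair of inequalities
$$\|r_n\|\le GV_n,\qquad V_{n+1}\le qV_n+Ge^{m(n)/2}D_n\qquad(n\ge1),\tag{4}$$
where $V_n$ measures the error.

**Lemma 3.1.** *Let Assumption 1 hold, and let $k$ be an index with $\lambda:=\lambda_k\le1/(4L)$. Put*
$$q=(1+2\lambda\gamma/5)^{-1/2},\qquad G=7\max\{\lambda,1/\lambda\}.$$
*For Algorithm 1, there are numbers $V_n\ge0$ satisfying (4), together with*
$$\|y_n-p^*\|\le2V_{n+1},\qquad V_1\le(1+G(2+3L))R.$$

*Proof.* Set $\mu_{0,i}=1$, and define vectors $a_n$ for $n\ge1$ and $b_n$ for $n\ge0$ by
$$a_{n,i}=\Big(\frac{\lambda}{\mu_{n,i}}-1\Big)(x_{n,i}-x_{n+1,i}),\qquad b_{n,i}=\Big(\frac{\lambda}{\mu_{n,i}}-1\Big)(x_{n+1,i}-y_{n+1,i}).$$
Multiply Lemma 2.1(a) for player $i$ by $\lambda/\mu_{n,i}$ and sum over $i$. For all $u\in\mathbb C$ we obtain
$$\lambda[f(y_n,x_{n+1})-f(y_n,u)]\le\langle x_n-x_{n+1}+a_n,\,x_{n+1}-u\rangle,\tag{5}$$
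$$\lambda[f(y_n,y_{n+1})-f(y_n,u)]\le\langle x_{n+1}-y_{n+1}+b_n,\,y_{n+1}-u\rangle.\tag{6}$$

Let $n\ge1$. By Lemma 2.1(b) and (c),
$$\|x_{n+1,i}-y_{n+1,i}\|\le\|x_{n,i}-x_{n+1,i}\|\le\max\{1,\mu_{n,i}\}r_{n,i}.$$
Moreover, $|\lambda/\mu-1|\max\{1,\mu\}\le\max\{1,\lambda\}\max\{\mu,1/\mu\}$, and $a_{n,i}=b_{n,i}=0$ if player $i$ selects $k$. Thus (3) gives
$$\|a_n\|,\ \|b_n\|\le\max\{1,\lambda\}e^{m(n)/2}D_n.\tag{7}$$

Write $d_n=\|x_n-p^*\|$, $B_n=\|x_n-y_{n-1}\|$ and $Y_n=\|y_n-p^*\|$. Strong pseudomonotonicity gives $f(y_n,p^*)\le-\gamma Y_n^2$. Hence (5) with $u=p^*$ yields
$$2\lambda f(y_n,x_{n+1})+2\lambda\gamma Y_n^2\le d_n^2-d_{n+1}^2-\|x_n-x_{n+1}\|^2+2\|a_n\|d_{n+1}.$$
Inequality (6) for round $n-1$, with $u=x_{n+1}$, yields
$$2\lambda[f(y_{n-1},y_n)-f(y_{n-1},x_{n+1})]\le\|x_n-x_{n+1}\|^2-\|x_n-y_n\|^2-B_{n+1}^2+2\|b_{n-1}\|B_{n+1}.$$
The Lipschitz-type condition gives
$$f(y_n,x_{n+1})+f(y_{n-1},y_n)-f(y_{n-1},x_{n+1})\ge-\tfrac L2\big(2\|x_n-y_n\|^2+2B_n^2+B_{n+1}^2\big).$$
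Put $W_n^2=d_n^2+\frac12B_n^2$. Combining the last three inequalities and using $\lambda L\le1/4$, we get
$$W_{n+1}^2+\tfrac14B_{n+1}^2+2\lambda\gamma Y_n^2\le W_n^2+2(\|a_n\|+2\|b_{n-1}\|)W_{n+1}.$$
Since $W_{n+1}^2\le2Y_n^2+\frac52B_{n+1}^2$ and $\lambda\gamma\le1/4$, the left side is at least $q^{-2}W_{n+1}^2$.

Define $V_n=W_n+5\|b_{n-1}\|$. By (2) and $q\ge4/5$,
$$W_{n+1}\le qW_n+4\|b_{n-1}\|+2\|a_n\|\le qV_n+2\|a_n\|.\tag{8}$$
Together with (7), this proves the second inequality in (4). Also $Y_n\le d_{n+1}+B_{n+1}\le2V_{n+1}$.

Next let $\tilde x_i=J^{n,i}_\lambda x_{n,i}$. This point satisfies (5) in place of $x_{n+1}$, with $a_n=0$. The derivation of (8) therefore gives $\|\tilde x-p^*\|\le V_n$. By Lemma 2.1(c),
$$\|r_n\|\le\max\{1,1/\lambda\}\|x_n-\tilde x\|\le GV_n.$$

It remains to bound $V_1=R+5|\lambda-1|\|y_0-y_1\|$. It suffices to show that $Y_1\le(1+5L/2)R$. If $R=0$, then $y_1=p^*$, so we may assume $Y_1>R>0$. Put $u=p^*+(R/Y_1)(y_1-p^*)$. Then $f(u,p^*)\le0$ and $\|y_0-u\|\le2R$. The Lipschitz-type condition, convexity and Lemma 2.1(a) give, in this order,
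$$-\tfrac52LR^2\le f(y_0,u)-f(y_0,p^*)\le\frac R{Y_1}[f(y_0,y_1)-f(y_0,p^*)]\le R(R-Y_1).$$
This is the required bound. □

The next lemma concerns only the selector, and holds for any sequence of trial rates.

**Lemma 3.2.** *Fix an index $k$ and write $\delta=\delta_k$. Suppose that $V_n\ge0$ and $r_n\in[0,\infty)^N$ satisfy (4) with $G\ge1$ and $0<q<e^{-\delta}$. Put*
$$A=k+\log(1+V_1)+2\log\frac{2GN}{e^{-\delta}-q}.$$
*Then $\limsup_nV_n^{1/n}\le e^{-\delta}$, and*
$$V_n\le e^{-\delta n/2}\qquad\text{for all }n\ge C_\alpha\big(\delta^{-1-10\alpha}+A^{1/(2\alpha^2)}\big).\tag{9}$$

*Proof.* In Steps 1–3 we work in an epoch $T\le n<T'$ with $m\ge A$. In particular, $m\ge k$ and $m\ge2$.

*Step 1: one round.* We claim that, for any real $c$,
$$\log V_n\le c\ \text{ and }\ K_n(e^u)=k\text{ for all }u\in(c-m,c+m)\quad\Longrightarrow\quad\log V_{n+1}\le c-\delta.\tag{10}$$
Indeed, every residual is at most $Ge^c<e^{c+m}$. So a player who does not select $k$ has residual at most $e^{c-m}$. Hence $D_n\le\sqrt Ne^{c-m}$, and
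$$V_{n+1}\le e^c\big(q+G\sqrt Ne^{-m/2}\big)\le e^{c-\delta}.$$

*Step 2: descent.* Suppose that $\log V_T\le m^4$. By (S1), we can apply (10) with $c=\sigma_k(n)$ successively in every round of the epoch. This gives
$$\log V_{T'}\le m^4+2m^2-\delta(T'-T)\le2m^4-\delta(T'-T).\tag{11}$$

*Step 3: preserving progress.* Let $c_n(\beta)=\min\{\beta,\beta n/T\}$, which is the inverse of the increasing function $\chi_n$. We claim that
$$\log V_T\le b\ \text{ and }\ b\ge-\delta T\quad\Longrightarrow\quad\log V_n\le c_n(b+3m^3)\quad(T\le n\le T').\tag{12}$$
We maintain a nondecreasing number $\beta\in2mk+2m^2\mathbb Z$ such that $\log V_n\le c_n(\beta)$. Initially, $\beta$ is the least element of this set with $\beta\ge b$.

In round $n$, as long as some $l\le m$ satisfies
$$|\beta-\chi_n(\sigma_l(n))|<2m,\tag{13}$$
increase $\beta$ by $2m^2$. After this increase, $\beta-\chi_n(\sigma_l(n))>2m$. Both $\sigma_l(n)$ and
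$$\frac{\sigma_l(n)T}{n}=\frac{T(m^4+2m\pi(l)+\delta_lT)}n-\delta_lT$$
decrease with $n$, and so does their maximum $\chi_n(\sigma_l(n))$. Thus each $l$ causes at most one increase in the whole epoch. At all times, therefore,
$$b\le\beta\le b+2m^2+2m^3\le b+3m^3.$$

Once no $l$ satisfies (13), take any $u$ with $|u-c_n(\beta)|<m$. Since $\chi_n$ is $1$-Lipschitz, we have $|\chi_n(u)-\beta|<m$ and
$$|u-\sigma_l(n)|\ge|\chi_n(u)-\chi_n(\sigma_l(n))|>m\qquad(l\le m).$$
So (S2) applies and gives $K_n(e^u)=k$. By (10) and $\beta\ge-\delta T$,
$$\log V_{n+1}\le c_n(\beta)-\delta\le c_{n+1}(\beta).$$
This proves (12).

*Step 4: the early epochs.* Let $j_0$ be the least index such that $m_j\ge A+6j$ for all $j\ge j_0$. Then $j_0\ge2$. Since $6j\le\frac12T_j^\alpha+C_\alpha$, the minimality of $j_0$ gives $T_{j_0-1}^\alpha\le C_\alpha A$. Hence
$$m_{j_0-1}\le C_\alpha A,\qquad j_0\le C_\alpha A,\qquad T_{j_0}\le C_\alpha A^{1+1/\alpha}.$$
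For $n<T_{j_0}$, (4) gives $V_{n+1}\le(1+G^2e^{m(n)/2})V_n\le e^{C_\alpha A}V_n$. Therefore
$$\log V_{T_{j_0}}\le B:=C_\alpha A^{2+1/\alpha}.$$
Applying (12) in successive epochs with positive $b$, we obtain
$$\log V_{T_j}\le B+3jm_j^3\le B+\tfrac12m_j^4\qquad(j\ge j_0).\tag{14}$$

*Step 5: conclusion.* Suppose that $j>j_0$ and $m_{j-1}^4\ge2B$. By (14), Step 2 applies in epoch $j-1$. It gives
$$\log V_{T_j}\le2m_j^4-\delta T_j(1-1/j).$$
Use the right side as $b$ in (12). Since $c_n(\beta)\le\beta n/T_j$ and $m_j\le2T_j^\alpha$, every $n$ in epoch $j$ satisfies
$$\frac{\log V_n}n\le-\delta+\frac\delta j+\frac{4m_j^4}{T_j}\le-\delta+\frac\delta j+64T_j^{4\alpha-1}.\tag{15}$$
Letting $j\to\infty$ proves the first assertion.

Inequality (15) applies, and its right side is at most $-\delta/2$, provided that
$$j\ge4,\qquad T_{j-1}\ge T_{j_0},\qquad T_{j-1}^{4\alpha}\ge2B,\qquad T_{j-1}^{1-4\alpha}\ge256/\delta.$$
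For $n$ in epoch $j\ge2$ we have $T_{j-1}\ge n/(j(j+1))\ge n^{1-\alpha}/C_\alpha$. Also, for $\alpha\le1/10$,
$$\frac1{1-\alpha}\max\Big\{1+\frac1\alpha,\frac{1+2\alpha}{4\alpha^2}\Big\}\le\frac1{2\alpha^2},\qquad\frac1{(1-\alpha)(1-4\alpha)}\le1+10\alpha.$$
So all four conditions hold for $n$ as in (9). □

**Theorem 3.3.** *Let Assumption 1 hold, and put $\ell=\log\big(N(2+R)(L+L^{-1})\big)$. The strategies generated by Algorithm 1 satisfy*
$$\|y_n-p^*\|\le2\exp\Big(-\frac n{200\kappa}\Big)\qquad\text{for all }n\ge n_0:=C_\alpha\big(\kappa^{1+10\alpha}+\ell^{1/\alpha^2}\big).$$
*In particular, $\|y_n-p^*\|\le\varepsilon$ for all $n\ge\max\{n_0,\,200\kappa\log(2/\varepsilon)\}$.*

*Proof.* The dyadic list contains a pair with
$$\frac1{8L}<\lambda_k\le\frac1{4L},\qquad\frac1{96\kappa}<\delta_k\le\frac1{48\kappa},$$
and its index is $k=O((\ell+\log\kappa)^2)$. Apply Lemma 3.1 with this $k$. Since $1/(20\kappa)<2\lambda_k\gamma/5\le1/10$, we have $q\le e^{-1/(44\kappa)}$. It follows that $e^{-\delta_k}-q\ge1/(600\kappa)$.

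Thus Lemma 3.2 applies with $A=O((\ell+\log\kappa)^2)$. Because $(\log\kappa)^{1/\alpha^2}\le C_\alpha\kappa$, the threshold in (9) is at most $n_0$. For $n\ge n_0$ we conclude that
$$\|y_n-p^*\|\le2V_{n+1}\le2e^{-n/(192\kappa)}.\qquad\square$$

## 4. Application to Variational Inequality Problem

Let $F=(F_1,\dots,F_N):\mathbb C\to\mathbb H$, and take $f_i(x,y_i)=\langle F_i(x),y_i-x_i\rangle$. Then (EP) is the variational inequality for $F$, and
$$J_\lambda^{n,i}x=P_{\mathbb C_i}(x-\lambda F_i(y_n)).$$
If $F$ is $L$-Lipschitz, then $f$ is of Lipschitz type with $c_1=c_2=L/2$. Theorem 3.3 now reads as follows.

**Corollary 4.1.** *Let $F$ be $L$-Lipschitz and strongly pseudomonotone with modulus $\gamma\le L$ on $\mathbb C=\prod_i\mathbb C_i$, and let the variational inequality have a solution. Then Algorithm 1 evaluates $F$ once per round, player $i$ uses only $F_i(y_n)$, and the bound of Theorem 3.3 holds.*

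The usual chain argument (compare [16]) shows that knowledge of the constants would not improve the order of the exponent.

**Proposition 4.2.** *Let $\kappa=L/\gamma\ge2$, $n\ge1$, $N=n+1$ and $\mathbb C=\mathbb R^N$. Consider any deterministic method with $y_0=0$ in which $y_{t,i}$ is a function of $F_i(y_0),\dots,F_i(y_{t-1})$. This function may depend on $t,i,N,\gamma,L$. There is an affine, $\gamma$-strongly monotone, $L$-Lipschitz operator with $\|p^*\|\le\sqrt\kappa$ for which*
$$\|y_n-p^*\|\ge e^{-4(n+1)/\kappa}.$$

*Proof.* Put $\beta=(L-\gamma)/2$ and $F_i^\pm(x)=(\gamma+\beta)x_i-\beta x_{i-1}$, where $x_0$ stands for $\pm1$. Both operators have the stated constants. Their zeros have coordinates $\pm\omega^i$, where $\omega=(\kappa-1)/(\kappa+1)\ge e^{-4/\kappa}$, and have norm at most $\sqrt\kappa$.

By induction on $t$, the coordinate $y_{t,i}$ is the same for both operators whenever $i>t$. So for one sign, the error in coordinate $n+1$ of $y_n$ is at least $\omega^{n+1}$. □

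For these examples, $n_0$ grows only polylogarithmically with $n$. For large $n$ they therefore lie in the range covered by Theorem 3.3.

Without constraints, even the constant factor in the exponent can be recovered asymptotically. Let $F:\mathbb H\to\mathbb H$ be Lipschitz, with $F(p^*)=0$. For $\theta=(\lambda,\beta,\vartheta)\in\mathbb R^3$ and $w=(x^-,x,y)\in\mathbb H^3$, define $\Phi_\theta(w)=(x,x^+,y^+)$ by
$$x^+=x+\beta(x-x^-)-\lambda F(y),\qquad y^+=x^++\vartheta(x^+-x).\tag{16}$$
This is the inertial family of [11]. It contains the gradient, heavy-ball and Nesterov methods, and it gives Popov's method for $\beta=0$, $\vartheta=1$.

Put $w^*=(p^*,p^*,p^*)$. Call $\rho\in(0,1)$ *attainable for $F$* if there are $\theta$ and $M$ such that
$$\|\Phi_\theta^t(w)-w^*\|\le M\rho^t\|w-w^*\|\qquad\text{for all }w\text{ and all }t\ge0.\tag{17}$$

**Algorithm 2.** List all pairs $(\theta_k,\delta_k)\in\mathbb Q^3\times\mathbb Q_{>0}$, with repetitions allowed, so that $\|\theta_k\|_\infty\le k$. Build the selector from these trial rates, and choose any $x_0,x_1,y_1$. In round $n\ge1$, player $i$ computes
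$$r_{n,i}=\|x_{n,i}-x_{n-1,i}\|+\|F_i(y_n)\|,$$
and updates its block of $w_n=(x_{n-1},x_n,y_n)$ by (16) with the parameter $\theta_{K_n(r_{n,i})}$.

**Theorem 4.3.** *Let $F:\mathbb H\to\mathbb H$ be Lipschitz with $F(p^*)=0$. For every $\rho$ attainable for $F$, Algorithm 2 satisfies*
$$\limsup_{n\to\infty}\|y_n-p^*\|^{1/n}\le\rho.$$

*Proof.* Let $\theta$ and $M$ satisfy (17). Take a rational $\delta>0$ and numbers $q_0,q$ with $\rho<q_0<q<e^{-\delta}$. Choose $\tau\ge1$ with $M\rho^\tau\le q_0^\tau$, and define
$$V(w)=\max_{0\le t<\tau}q_0^{-t}\|\Phi^t_\theta(w)-w^*\|.$$
Then $V$ is Lipschitz, $V(w)\ge\|w-w^*\|$, and $V(\Phi_\theta(w))\le q_0V(w)$.

For $\theta'$ near $\theta$, (16) gives
$$\|\Phi_{\theta'}(w)-\Phi_\theta(w)\|\le C\|\theta'-\theta\|\,\|w-w^*\|,$$
with $C$ independent of $w$ and $\theta'$. So there is an index $k$ with $\delta_k=\delta$ and $V(\Phi_{\theta_k}(w))\le qV(w)$ for all $w$.

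Put $V_n=V(w_n)$. Since $F$ is Lipschitz, $\|r_n\|$ is at most a constant multiple of $V_n$. For every $l$, the $i$th block of $\Phi_{\theta_l}(w_n)$ lies within $3l^2r_{n,i}$ of $(x_{n,i},x_{n,i},x_{n,i})$. Hence
$$\|w_{n+1}-\Phi_{\theta_k}(w_n)\|\le3(k^2+m(n)^2)D_n.$$
As $V$ is Lipschitz, (4) holds for some $G$. Lemma 3.2 gives $\limsup_nV_n^{1/n}\le e^{-\delta}$. Now let $e^{-\delta}$ decrease to $\rho$. □

For example, let $F$ be the gradient of a $\gamma$-strongly convex, $L$-smooth function on $\mathbb R^N$, with $L>\gamma$. The triple momentum method [22] belongs to the family (16) and converges globally with the factor $1-\sqrt{\gamma/L}$. This is the best dimension-independent worst-case factor for first-order methods [4]. Algorithm 2 attains it asymptotically, although each coordinate sees only its own partial derivative and knows neither constant.

## 5. Potential Games and the Nash–Cournot Model

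Inertia also gives a finite-time gain in constrained problems that have a potential. Let $P=g+\sum_ih_i$, where $g:\mathbb H\to\mathbb R$ is $\gamma$-strongly convex with $L$-Lipschitz gradient, and each $h_i$ is proper, convex and lower semicontinuous on $\mathbb H_i$. Constraints are included in $h_i$. Let $p^*$ minimize $P$, and put $\kappa=L/\gamma$. In this section, $J_\lambda^{n,i}$ is the proximal map of $\langle\nabla_ig(y_n),\cdot\rangle+h_i$.

**Algorithm 3.** Use the dyadic list, with $\vartheta_l=(1-4\delta_l)/(1+4\delta_l)$. Choose $x_1=y_1$ with $P(x_1)<\infty$. In round $n\ge1$, player $i$ computes
$$r_{n,i}=\|y_{n,i}-J^{n,i}_1y_{n,i}\|+\|y_{n,i}-x_{n,i}\|,\qquad l=K_n(r_{n,i}),$$
$$x_{n+1,i}=J^{n,i}_{\lambda_l}y_{n,i},\qquad y_{n+1,i}=x_{n+1,i}+\vartheta_l(x_{n+1,i}-x_{n,i}).$$
The points $x_n$ are feasible. The trial points $y_n$ need not be.

**Theorem 5.1.** *In this setting, put $\Delta=P(x_1)-P(p^*)$ and $\ell=\log\big(N(2+\Delta)(L+L^{-1})\big)$. Algorithm 3 satisfies*
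$$\|x_n-p^*\|\le4\sqrt\kappa\,\exp\Big(-\frac n{32\sqrt\kappa}\Big)\qquad\text{for all }n\ge C_\alpha\big(\kappa^{1/2+5\alpha}+\ell^{1/\alpha^2}\big).$$

*Proof.* Choose $k$ so that $\lambda=\lambda_k$ and $s=4\delta_k$ satisfy
$$\frac1{2L}<\lambda\le\frac1L,\qquad\frac1{4\sqrt\kappa}<s\le\frac1{2\sqrt\kappa}.$$
Then $s^2\le\lambda\gamma$. Define $z_n$ by $y_n=(x_n+sz_n)/(1+s)$, and put
$$V_n^2=2\lambda(P(x_n)-P(p^*))+s^2\|z_n-p^*\|^2.$$
By strong convexity, $x_n$, $z_n$ and hence $y_n$ lie within $V_n/s$ of $p^*$. Also $V_1^2\le4\lambda\Delta$.

Fix $n$. If player $i$ selects $l$, set
$$a_i=(\lambda/\lambda_l-1)(y_{n,i}-x_{n+1,i}),\qquad b_i=(\vartheta_l-\vartheta_k)(x_{n+1,i}-x_{n,i}).$$
Arguing as for (7), and using $|\vartheta_l|<1$, we get
$$\|a\|\le\max\{1,\lambda\}e^{m(n)/2}D_n,\qquad\|b\|\le2e^{m(n)/2}D_n.$$

Let $u=(1-s)x_n+sp^*$. Lemma 2.1(a), together with the smoothness and strong convexity of $g$, gives
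$$2\lambda(P(x_{n+1})-P(u))\le(1-s^2)\|y_n-u\|^2-\|x_{n+1}-u\|^2+2\langle a,x_{n+1}-u\rangle.$$
Strong convexity of $P$ gives
$$2\lambda(P(u)-P(p^*))\le2\lambda(1-s)(P(x_n)-P(p^*))-s^3(1-s)\|x_n-p^*\|^2.$$
Since $y_n-u=\frac s{1+s}[s(x_n-p^*)+(z_n-p^*)]$, we also have
$$(1-s^2)\|y_n-u\|^2\le(1-s)\big(s^3\|x_n-p^*\|^2+s^2\|z_n-p^*\|^2\big).$$
Put $U^2=2\lambda(P(x_{n+1})-P(p^*))+\|x_{n+1}-u\|^2$. The three inequalities add up to $U^2\le(1-s)V_n^2+2\|a\|U$. By (2),
$$U\le\sqrt{1-s}\,V_n+2\|a\|.\tag{18}$$
A direct computation gives $s(z_{n+1}-p^*)=x_{n+1}-u+(1+s)b$. Hence $V_{n+1}\le U+2\|b\|$.

The derivation of (18), applied to $\tilde x_i=J^{n,i}_\lambda y_{n,i}$ with $a=0$, shows that $\|\tilde x-p^*\|\le V_n/s$. Lemma 2.1(c) then gives $\|r_n\|\le4\max\{1,1/\lambda\}V_n/s$. Thus (4) holds with
$$q=\sqrt{1-s},\qquad G=6\max\{\lambda,1/\lambda\}/s.$$
Finally, $e^{-\delta_k}-q\ge e^{-s/4}-e^{-s/2}\ge s/6$. So Lemma 3.2 applies with $A=O((\ell+\log\kappa)^2)$. It gives $\|x_n-p^*\|\le s^{-1}e^{-sn/8}$ in the stated range of $n$. □

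### 5.1 Nash–Cournot oligopolistic equilibrium model

In the model used in [23], firm $i$ chooses $x_i$ in a compact interval and earns $(\phi_i-\psi_iS)x_i-t_i(x_i)$. Here $S=\sum_jx_j$ and $\psi_i>0$. Assume that each $t_i$ is convex and continuous.

After division by $\psi_i$, the loss of firm $i$ differs by a term independent of $x_i$ from the potential $P$ given by
$$g(x)=\tfrac12S^2+\tfrac12\|x\|^2,\qquad h_i(x_i)=\frac{t_i(x_i)-\phi_ix_i}{\psi_i},$$
with $h_i=+\infty$ outside the interval. Since the nonsmooth part is separable, the Nash equilibrium is the minimizer of $P$. Here $\gamma=1$ and $L=N+1$, and firm $i$ obtains $\nabla_ig=S+x_i$ from its own price and quantity.

By Theorem 5.1, firms that can observe their prices at the trial points reach accuracy $\varepsilon\in(0,1)$ within
$$O\big(\sqrt N\log(2N/\varepsilon)\big)+C_\alpha\big(N^{1/2+5\alpha}+\log^{1/\alpha^2}(2+\Delta)\big)$$
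rounds. They do not need to know how many competitors they have.

## 6. Conclusion

Under Assumption 1, players who know no constants and exchange no messages can attain the optimal order of linear convergence. Their number affects only the length of the initial phase, and does so polylogarithmically. The same selector also tunes inertial parameters.

These are complexity results. They require exact feedback, a common round counter and a common selector. The constants $C_\alpha$ are large, the error may grow substantially during the initial phase, and we do not claim that the length of this phase is optimal. We also prove no regret bound against players who depart from the rule. Finding a selector with a short initial phase, and one that tolerates noise, are natural next problems.
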